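# Guessing One Partially Optimal Pair in the Linear Ordering Problem: A Worst-Case Threshold at $1/2+n^{-1/2+o(1)}$ Unless NP = RP

Claude

*Autonomous unpublished manuscript*

**Abstract**

Partial optimality conditions for the linear ordering problem certify, for some pairs, that $a<b$ in an optimal order. We determine how much of this an efficient algorithm can guarantee in the worst case. The algorithm must output only one pair, of its own choice, and it may err. On $n$ elements, a simple sampling rule is correct with probability at least $1/2+1/(24\sqrt n)$. We prove that the exponent is optimal: unless NP = RP, no randomized polynomial-time algorithm guarantees $1/2+n^{-1/2+\gamma}$ for a fixed $\gamma>0$, even for polynomially bounded integer costs. Under the randomized exponential time hypothesis, the advantage of the sampling rule is optimal up to a polylogarithmic factor. The proof constructs instances whose optima are confined to the vicinity of almost linearly many prescribed random orders.

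## 1. Introduction

This article concerns the limits of solving the linear ordering problem partially. We use the notation of Stein & Andres (2024).

**Definition 1.1.** Let $A$ be a set of $n\ge2$ elements, $P_A=\{ab\in A^2\mid a\ne b\}$ and $c\in\mathbb Q^{P_A}$. The *linear ordering problem* asks for a linear order $<$ on $A$ that minimizes $\sum_{a<b}c_{ab}$. A pair $ab\in P_A$ is *partially optimal* if $a<b$ in at least one optimal order.

Stein & Andres (2024) derive efficiently testable sufficient conditions for partial optimality from improving maps. Their conditions fix most variables of some instances and none of others. This raises the question whether better conditions could always fix at least one variable and, if not, how reliably one variable can be guessed.

NP-hardness does not answer this question. For satisfiability, fixing a variable leaves a smaller instance. Fixing $a<b$ does not, and an algorithm that is called again may return the same pair. We show that nevertheless almost nothing can be guaranteed.

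**Theorem 1.2.**

(a) *A randomized polynomial-time algorithm outputs, for every instance, a pair that is partially optimal with probability at least $\frac12+\frac1{24\sqrt n}$.*

(b) *Let $0<\gamma<\frac12$. Suppose a randomized polynomial-time algorithm outputs a partially optimal pair with probability at least $\frac12+n^{-1/2+\gamma}$, for all large $n$ and all integer costs with $|c_{ab}|\le n^6$. Then NP = RP.*

(c) *There is a constant $C_1$ such that an algorithm as in (b), with probability $\frac12+(\log n)^{C_1}/\sqrt n$, contradicts the randomized exponential time hypothesis.*

Thus, unless NP = RP, no efficiently testable family of partial optimality conditions fixes a variable in every instance.

The lower bound cannot rest on the usual small gadgets. If all candidate optima contain two of the pairs $ab$, $bd$, $da$, then a random one of these three pairs is correct with probability $2/3$. We need many candidate optima that split almost evenly on *every* pair.

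Our contributions are as follows. Firstly, we construct costs whose optima are close to one of almost linearly many prescribed random orders (Section 5). Secondly, we let an NP-hard problem decide which of these orders wins, and deduce parts (b) and (c) (Section 6). Part (a) follows from a known bound (Section 4). Appendix A contains the routine calculations and the concentration arguments.

## 2. Related Work

Improving maps are due to Shekhovtsov (2013). They are applied to linear orders by Stein & Andres (2024) and to preorders by Stein et al. (2026). Related rules fix pairs in Kemeny rank aggregation (Milosz & Hamel, 2020; Phung & Hamel, 2025). All of these are sufficient conditions.

Deciding partial optimality of a *designated* pair is $\Theta_2^p$-complete (Hemaspaandra et al., 2005), even for Kemeny instances with three rankings (Madarasi, 2026). This does not exclude that every instance has some other pair that is easy.

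Closest to our question is the hardness of computing parts or Hamming approximations of NP witnesses (Gál et al., 1999; Kumar & Sivakumar, 1999; Feige et al., 2000; Sheldon & Young, 2013). Feige et al. also treat feedback edge sets. In Hamming approximation, all coordinates count equally, so hard coordinates can be duplicated until they outnumber the easy ones. In our setting, a single easy coordinate defeats the reduction. We are not aware of an earlier lower bound on the error for a freely chosen pair. Our last step, the elimination of candidates, is a standard technique (Ogihara, 1995; Sheldon & Young, 2013).

The scale $n^{-1/2}$ appears in Alon (2002), who shows that every tournament is a majority relation with relative margin $\Omega(n^{-1/2})$, and that this is tight. Theorem 1.2(a) rests on the dual form of his lower bound.

Our construction borrows several ideas. Superposing random patterns is the storage rule of Hopfield (1982), which Battaglia & Treves (1998) apply to random spatial arrangements. Braverman & Mossel (2008) locate the optimum near one planted order. Sine kernels that gain a logarithmic factor on an order appear in Charikar et al. (2007). Our measure of displacement adapts an argument from sortedness testing (Ergün et al., 2000). Section 5.4 is in the spirit of Friedgut et al. (2002).

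## 3. Preliminaries

For a real skew-symmetric matrix $W$ on $A$ and an order $\sigma$, let
$$\Phi_W(\sigma)=\sum_{a<_\sigma b}W(a,b),\qquad W(X,Y)=\sum_{a\in X,\,b\in Y}W(a,b).$$
The optimal orders for $c$ are the maximizers of $\Phi_w$ with $w(a,b)=c_{ba}-c_{ab}$. We call $W$ *balanced* if it is skew-symmetric with zero row sums. Then $\Phi_W$ is invariant under rotations of $\sigma$, which are the shift maps of Stein & Andres (2024).

We write $\mu$ for the uniform probability measure on $A$, $\mathbb E$ for the average over $A$, and $\langle f,g\rangle=\mathbb E[\bar fg]$. Functions carry the corresponding norm and matrices the operator norm. Logarithms are binary.

Let $N=|A|$ be a power of two, and let $\operatorname{val}(W,\sigma)=\Phi_W(\sigma)/N$. Halving $\sigma$ repeatedly gives its dyadic intervals $I$, with halves $I_0,I_1$ and with $\mu(I)=2^{-k}$ at *level* $k$. We have
$$\operatorname{val}(W,\sigma)=\sum_I\langle 1_{I_0},W1_{I_1}\rangle,\qquad|\operatorname{val}(W,\sigma)|\le\|W\|\log N.\tag{1}$$
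For $k<N/2$, let $L_k=\frac1N\sum_{i=1}^k\cot(\pi i/N)$. For fixed $k$ and large $N$, this is $\frac1\pi\ln k+O(1)$.

**Lemma 3.1.** *Let $W$ be skew-symmetric.*

(a) *If $W$ is balanced and has rank at most $2k$, then $\operatorname{val}(W,\sigma)\le\|W\|L_k$.*

(b) *Let $r$ be even, and let $Q_1,\dots,Q_r$ partition $Q\subseteq A$. Then*
$$\sum_{i<i'}\langle1_{Q_i},W1_{Q_{i'}}\rangle\le\Big(\frac{\ln r}\pi+O(1)\Big)\max_{z\colon A\to\mathbb C,\ |z|=1_Q}|\langle z,Wz\rangle|.$$

## 4. Guessing a Pair

In this section, we analyze the sampling rule. It outputs $ab$ with probability proportional to $\max(0,w(a,b))$. If $w=0$, every pair is partially optimal.

*Proof of Theorem 1.2(a).* Let $S=\sum_{\{a,b\}}|w(a,b)|$. The output agrees with an optimal order $\sigma$ with probability $\frac12+\Phi_w(\sigma)/(2S)$.

Choose a bipartition $A_1,A_2$ that cuts at least half of $S$, and independent random signs $\xi_a$ on $A_1$. By Khintchine's inequality with constant $1/\sqrt2$ (Szarek, 1976), the expectation of $\sum_{b\in A_2}|\sum_{a\in A_1}\xi_aw(a,b)|$ is at least $S/(2\sqrt{2n})$. Splitting both sides by signs gives disjoint $X,Y$ with $w(X,Y)\ge S/(12\sqrt n)$.

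Consider an order of the form $X,Y,\text{rest}$, and the order $\text{rest},X,Y$ with each part reversed. Their values average to $w(X,Y)$. Hence $\Phi_w(\sigma)\ge S/(12\sqrt n)$. □

## 5. Instances with Many Prescribed Optima

### 5.1. Construction

In this section, we store $M$ random orders in one matrix on $N$ elements. Let $h$ and $N$ be large powers of two with
$$(\log N)^{C_0}\le h\le N^{1/100},\qquad D=h^7,\quad s=h^{21},\quad m=N/s,\quad M=N/h^{40}.\tag{2}$$
A constant $\alpha\in(0,1]$ and constant powers of two $t,r\ge2$ are fixed in Section 5.5. We write $L=L_r$ and use three conventions.

- $C$ denotes absolute constants. They do not depend on $\alpha,t,r$.
- $\lesssim$ hides a fixed power of $\log N$ and a factor depending on $\alpha,t,r$.
- $\nu$ denotes quantities $\lesssim h^{-\epsilon}$ with an absolute $\epsilon>0$.

The constant $C_0\ge2$ is chosen last, so large that the finitely many powers of $h$ that occur dominate the hidden logarithms.

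**Definition 5.1.** Color $A$ with the residues modulo $s$, using each color $m$ times. Let $\pi_1,\dots,\pi_M\colon A\to\mathbb Z_N$ be independent uniformly random bijections such that $\pi_j(a)\bmod s$ is the color of $a$. We regard them also as orders. An *arc* of $\pi_j$ is a cyclic interval. Two elements are *near* in $\pi_j$ if their cyclic distance is at most $D$.

For $0<d<N$, let $\psi(d)=\min(d,N-d)^{-1/2}$ and
$$K(d)=\Big(1-\frac{2d}N\Big)\psi(d)+\frac2N\sum_{i=1}^{N-1}\operatorname{sgn}(i-d)\,\psi(i),\qquad H(d)=\frac2N\sum_{k=1}^r\sin\frac{2\pi kd}N.$$
All three functions vanish at $0$. Let $J=K+\alpha\sqrt NH$, let $\bar J(d)$ be the average of $J$ over $d+s\mathbb Z_N$, and let $J^\circ=J-\bar J$. An odd function $F$ on $\mathbb Z_N$ defines balanced matrices $F_j(a,b)=F(\pi_j(b)-\pi_j(a))$. We set
$$W_0=\sum_jJ_j^\circ,\qquad B_j=W_0-J_j^\circ.$$

The kernel $H$ makes a single stored order better than any mixture. The kernel $K$ penalizes deviations from that order. The colors ensure that a pair near in two stored orders has the same orientation in both.

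For an order $\sigma$ and $x\in A$, rotate $\sigma$ and $\pi_j$ so that both begin with $x$. A pair is *inverted* if the rotated orders disagree on it. Let $\ell_{j,x}(\sigma)$ be the sum of $\psi(\pi_j(b)-\pi_j(a))$ over the inverted pairs $\{a,b\}$.

**Lemma 5.2.**

(a) *$K$ is odd and non-increasing on $\{1,\dots,N-1\}$. Moreover, $|K|\le C\psi$, $|\bar J|\le C/m$, $|J^\circ|\lesssim\psi$, and $J(d)\ge\psi(d)/2$ for $0<d<s/2$.*

(b) *$\Phi_{K_j}(\pi_j)=\kappa N^{3/2}$ with $\kappa\ge0$ independent of $j$, and $\Phi_{K_j}(\pi_j)-\Phi_{K_j}(\sigma)=\frac2N\sum_x\ell_{j,x}(\sigma)$.*

(c) *$H_j$ has norm $1$ and rank $2r$, and $\operatorname{val}(H_j,\sigma)\le\operatorname{val}(H_j,\pi_j)=L$.*

**Definition 5.3.** An order $\sigma$ is *close* to $\pi_j$ if, for some $x$, the elements of every inverted pair are at most $D$ positions apart in the rotated linear order $\pi_j$. A matrix $W=W_0+U+G$ is *admissible* if $U,G$ are balanced and:

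- $\|U\|\le h$, and $\sum_bU(a,b)^2\le D^{-2}$ for all $a$;
- $\sum_b|G(a,b)|\le h^3$ for all $a$;
- for each $j$, the sum of $|G(a,b)|$ over the pairs near in $\pi_j$ is at most $h^3$.

**Proposition 5.4.** *With probability $1-o(1)$, the following holds for all admissible $W$. Every order $\sigma$ with $\Phi_W(\sigma)\ge\max\Phi_W-1$ is close to some $\pi_j$.*

The proof occupies the remainder of Section 5.

### 5.2. Regularity

Here, we collect the properties of the random orders that the proof uses.

Cut $\pi_i$ into $h$ consecutive *cells* of equal size. Let $E_i$ be the operator that averages over cells. Let $P_i=E_i-\mathbb E$, which projects onto the space $V_i$ of cellwise constant functions of mean zero. Let $\Pi_j$ be the orthogonal projection onto $\sum_{i\ne j}V_i$. Define the balanced matrices
$$\hat K_i=P_iK_iP_i/\sqrt N,\quad\hat H_i=P_iH_iP_i,\quad\hat K=\sum_i\hat K_i,\quad\hat H=\sum_i\hat H_i,$$
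and $\hat K_{-j}=\hat K-\hat K_j$, $\hat H_{-j}=\hat H-\hat H_j$.

**Lemma 5.5.** *With probability $1-o(1)$, all $f_i\in V_i$ with $\sum_i\|f_i\|^2=1$ and $f=\sum_if_i$ satisfy (a)–(c), and (d) holds.*

(a) *$|\|f\|^2-1|\le\nu$.*

(b) *If $f_j=0$ and $I$ is an arc of $\pi_j$, then $\|1_If\|^2\le\mu(I)+\nu$.*

(c) *$\mathbb E[\omega f^2]\le\sum_i\mathbb E[\omega f_i^2]+C\sqrt{\mathbb E\omega}+\nu$ for all $\omega\colon A\to[0,1]$.*

(d) *The matrices $\hat K_i-K_i/\sqrt N$, $\hat H_i-H_i$ and $\hat K+\alpha\hat H-W_0/\sqrt N$ have norm at most $\nu$.*

**Corollary 5.6.** *In the event of Lemma 5.5, the following holds for every $j$ and every function $g$, with support $X$.*

(a) *$\sum_i\|P_ig\|^2\le(1+\nu)\|g\|^2$. Hence signed sums of distinct $\hat K_i$ have norm at most $C$, and signed sums of distinct $\hat H_i$ have norm at most $1+\nu$.*

(b) *$\|\Pi_jE_j\|\le\nu$. For every arc $I$ of $\pi_j$, we have $\|\Pi_j1_I\|\le\nu\|1_I\|$. If $X\subseteq I$, then $\|\Pi_jg\|\le(2\sqrt{\mu(I)}+\nu)\|g\|$.*

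(c) *The inequality*
$$\|\Xi g\|\le\big(C(\rho\,\mu(X))^{1/4}+\nu\big)\|g\|\tag{3}$$
*holds with $\rho=1$ for $\Xi\in\{\hat K,\hat K_{-j}\}$. It holds with $\rho=r$ for every skew-symmetric $\Xi$ with $\|\Xi\|\le3$ and range in $\sum_i\operatorname{range}\hat H_i$.*

**Lemma 5.7.** *With probability $1-o(1)$, the following holds for all $j$, all arcs $I$ of $\pi_j$ and all $a,b\in A$.*

(a) *For all $X\subseteq A$ and $Y\subseteq I$,*
$$|B_j(X,Y)|\lesssim(|X|+|Y|)\min\Big\{\sqrt{|Y|},\ 1+h^{-9}\sqrt{|I|}+|I|/\sqrt N\Big\}.$$

(b) *$|B_j(\{a\},I)|\lesssim1+h^{-9}\sqrt{|I|}$.*

(c) *$|\Phi_{B_j}(\pi_j)|\lesssim N$.*

(d) *If $\pi_j(b)-\pi_j(a)\in\{1,\dots,D\}$, then $B_j(a,b)\ge-1/D$.*

(e) *If $|I|\le3D$, then $\sum_{b'\in I}|B_j(a,b')|\lesssim1$.*

From now on, we assume both events, and we fix $W$ and $\sigma$ as in Proposition 5.4. By (1) and Corollary 5.6(b), every skew-symmetric $\Xi=\Pi_j\Xi\Pi_j$ with $\|\Xi\|\le C$ satisfies
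$$|\operatorname{val}(\Xi,\pi_j)|\le\nu.\tag{4}$$
Moreover, $\|U+G\|\le h+h^3\le\nu\sqrt N$. Comparing $\sigma$ with $\pi_1$, and using Lemmas 5.2 and 5.5(d), we obtain
$$\operatorname{val}(\hat K,\sigma)+\alpha\operatorname{val}(\hat H,\sigma)\ge\kappa+\alpha L-\nu.\tag{5}$$

### 5.3. Displacement

Next, we measure how far $\sigma$ is from a given $\pi_j$. Choose $x$ that minimizes $\ell=\ell_{j,x}(\sigma)$. Rotate both orders to begin with $x$, and name the elements $0,\dots,N-1$ along $\pi_j$.

Let $\delta_a$ be the largest $d\le N$ such that $a$ is inverted with at least $d/2$ elements $b$ with $|b-a|\le d$. If there is no such $d\ge1$, let $\delta_a=1$. The *class* of $a$ is the power of two $d$ with $d/2<\delta_a\le d$. Define
$$\Delta=N^{-3/2}\sum_a\sqrt{\delta_a},\qquad p(a)=\max\{b-\delta_b\mid b\le_\sigma a\}.$$

**Lemma 5.8.** *Inverted pairs satisfy $|a-b|\le\max(\delta_a,\delta_b)$. Moreover, $|p(a)-a|\le\delta_a$ for all $a$, and*
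$$\ell\ge\tfrac14\sum_{a\colon\delta_a>1}\sqrt{\delta_a},\qquad\operatorname{val}(\hat K_j,\sigma)\le\kappa-\Delta/2+\nu.\tag{6}$$

*Proof.* If $a<b$ are inverted, every element between them is inverted with $a$ or with $b$. So one of $a,b$ is inverted with at least $(b-a)/2$ elements of $[a,b]$. This is the first claim. It implies $b-\delta_b\le a+\delta_a$ whenever $b\le_\sigma a$, and thus the second claim.

An element with $\delta_a>1$ lies in at least $\delta_a/2$ inverted pairs of weight at least $\delta_a^{-1/2}$. Each pair is counted at most twice, which bounds $\ell$. The last inequality follows from Lemmas 5.2(b) and 5.5(d). □

Give each element two *tokens*: $a^-$ at coordinate $a$, and $a^+$ at coordinate $p(a)$. Sort all tokens by coordinate, breaking ties consistently with $\sigma$. The minus tokens then appear in the order $\pi_j$, and the plus tokens in the order $\sigma$.

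Both tokens of $a$ get the weight $N^{-3/2}\sqrt{\delta_a}\le1/N$. Label each token by the total weight of its predecessors. The dyadic subintervals of $[0,2\Delta)$ define a binary tree of token intervals, which separates all tokens at depth $O(\log N)$. A node $I$ at level $k$ has children $I_0,I_1$ and weight
$$w_I\le2^{1-k}\Delta+1/N.$$

Let $I^\pm=\{a\mid a^\pm\in I\}$ and $v_I=1_{I^+}-1_{I^-}$. An element in the support of $v_I$ has exactly one token in $I$. So it is within $\delta_a$ of the first or last coordinate of $I$. Consequently:

> (∗) The elements of class $d$ in the support of $v_I$ lie in two arcs of $\pi_j$, with at most $3d$ elements each.

### 5.4. Selection

We show first that $\sigma$ resembles one stored order. Let
$$\theta=t^{-1/4},\qquad\eta=\theta+\frac1{\alpha L}+\frac{\log t}L,$$
and assume $\eta\le1$.

**Lemma 5.9.** *There is an index $j$ for which $\Delta\le C(\eta^{1/8}+\alpha)$.*

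*Proof.* By (3), level $k$ of (1) contributes at most $C2^{-k/4}+\nu$ to $\operatorname{val}(\hat K,\sigma)$. So this value is at most $C$. Likewise, the levels $k\ge\log r$ contribute at most $C$ in total to $\operatorname{val}(\hat H,\sigma)$. With (5), and with Lemma 3.1(b) for $Q=A$, we get
$$L-C/\alpha\le\operatorname{val}(\hat H,\sigma)\le L+C.\tag{7}$$

*Step 1: most elements follow some stored order.* Cut $\sigma$ into $t$ equal intervals $Q$. Define the functions $Y_i=\max_QP_i1_Q$ and $Y=\max_iY_i$, which take values in $[0,1]$.

Fix $Q$ and let $\omega=\theta1_Q/(Y+\theta)$. Then $\mathbb E\omega\le\theta^4$. Also $E_i\omega\le\theta$, because $Y\ge Y_i$, $Y_i$ is cellwise constant, and $E_i1_Q\le Y_i+\theta$. For real $g$ supported on $Q$, let $f=\sum_iP_ig$. Lemma 5.5(c) gives $\mathbb E[\omega f^2]\le\theta(1+C\theta)\sum_i\|P_ig\|^2$. Applying Cauchy–Schwarz to $\sum_i\|P_ig\|^2=\langle f,g\rangle$ yields
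$$\sum_i\|P_ig\|^2\le(1+C\theta)\,\mathbb E[(Y+\theta)|g|^2].$$
This extends to complex $g$. Hence $|\langle z,\hat Hz\rangle|\le\mathbb E[1_QY]+C\theta/t$ whenever $|z|=1_Q$.

Apply Lemma 3.1(b) to each $Q$, cut into $r$ equal intervals. The coarser levels contribute at most $C\log t$, and the finer ones at most $C$. Thus
$$\operatorname{val}(\hat H,\sigma)\le(L+C)(\mathbb EY+C\theta)+C\log t.$$
By (7), $\mathbb EY\ge1-C\eta$.

*Step 2: they follow the same order.* Let $Z=\sum_iY_i^2$. Corollary 5.6(a) gives $\mathbb EZ\le\sum_{i,Q}\|P_i1_Q\|^2\le1+\nu$. As $Z\ge Y^2$, it follows that $\mathbb E|Z-1|\le C\eta$. So $X=\{|Z-1|>\sqrt\eta\}$ has measure at most $C\sqrt\eta$.

Let $q_i=\mathbb EY_i^2$ and $f_i=Y_i^2-q_i\in V_i$. Then $\sum_if_i=Z-\mathbb EZ$ and $\sum_if_i^2\le Z+\mathbb EZ$. By Lemma 5.5(c),
$$\mathbb E[1_X(Z-\mathbb EZ)^2]\le\mathbb E[1_X(Z+\mathbb EZ)]+C\eta^{1/4}\le C\eta^{1/4}.$$
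Outside $X$, we have $(Z-\mathbb EZ)^2\le C\eta$. By Lemma 5.5(a),
$$C\eta^{1/4}\ge\sum_i\|f_i\|^2=\sum_i\mathbb EY_i^4-\sum_iq_i^2\ge1-C\eta-(1+\nu)\max_iq_i.$$
Hence $q_j\ge1-C\eta^{1/4}$ for some $j$.

*Step 3: the other orders contribute little.* The dyadic intervals $I$ of a level at most $\log t$ are unions of intervals $Q$. Therefore
$$\sum_I\|1_I-E_j1_I\|^2=1-\sum_I\|E_j1_I\|^2\le1-q_j.$$
Since $\|\Pi_jE_j\|\le\nu$, each level $k<\log t$ contributes at most $C\eta^{1/4}$ to $\operatorname{val}(\hat K_{-j},\sigma)$. By (3), every level contributes at most $C2^{-k/4}+\nu$, and $2^{-k/4}\le\eta$ for $k\ge\log t$. Summing the geometric means of these bounds gives $\operatorname{val}(\hat K_{-j},\sigma)\le C\eta^{1/8}$. Now insert this, (6) and (7) into (5). □

### 5.5. Contraction

We fix this $j$ and improve the small constant to a power of $1/h$. The difficulty is that a small set of elements can gain much by following another stored order. A rank argument shows that this gain is offset by a loss in $\hat H_j$.

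**Lemma 5.10.** *For suitable constants $\alpha,t,r$, we have $\Delta\le\nu$.*

*Proof.* Let $\Xi=\Pi_j\Xi\Pi_j$ be skew-symmetric with $\|\Xi\|\le C$, and let it satisfy (3). The token tree gives $\operatorname{val}(\Xi,\sigma)=\sum_I\langle1_{I_0^+},\Xi1_{I_1^+}\rangle$. The sets $I^-$ are arcs of $\pi_j$. So Corollary 5.6(b) implies
$$\operatorname{val}(\Xi,\sigma)\le\sum_I|\langle v_{I_0},\Xi v_{I_1}\rangle|+\nu.\tag{8}$$

Let $g$ be the part of $v_{I_0}$ of class $\xi N$, and $g'$ the part of $v_{I_1}$ of class $\zeta N$. Then $\mu(\operatorname{supp}g)=\|g\|^2\le Cw_I\xi^{-1/2}$, and likewise for $g'$. By (∗), Corollary 5.6(b) and (3),
$$\begin{aligned}|\langle g,\Xi g'\rangle|&\le\Big(C\min\big\{\sqrt{\xi\zeta},\,(\rho w_I\xi^{-1/2})^{1/4}\big\}+\nu\Big)\|g\|\|g'\|\\&\le C(\rho w_I)^{1/20}w_I\,\xi^{1/8}\zeta^{3/20}+\nu\|g\|\|g'\|.\end{aligned}$$
In the second line, the minimum is bounded by the geometric mean with weights $4/5$ and $1/5$. Summing over dyadic $\xi,\zeta\le1$ and over the nodes of one level gives
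$$\sum_{I\text{ at level }k}|\langle v_{I_0},\Xi v_{I_1}\rangle|\le C\Delta(\rho\,2^{-k}\Delta)^{1/20}+\nu.\tag{9}$$
In particular, $\operatorname{val}(\hat K_{-j},\sigma)\le C\Delta^{21/20}+\nu$.

We turn to $\hat H$. Let $k_0\ge0$ be minimal with $2^{1-k_0}\Delta\le1/r$. The vectors $v_I$ of level $k_0$ sum to zero. So their span has dimension at most $2^{k_0}-1\le4r\Delta$. Project this span orthogonally into $\sum_{i\ne j}\operatorname{range}\hat H_i$, and let $\Theta$ be the orthogonal projection onto the image. Write
$$\hat H=(\hat H_j+\Theta\hat H_{-j}\Theta)+\Xi,\qquad\Xi=\hat H_{-j}-\Theta\hat H_{-j}\Theta.$$

The matrix in parentheses is balanced and has rank at most $2r+4r\Delta$. Its norm is at most $1+\nu$, as $\|P_j+\Pi_j\|\le1+\nu$. By Lemma 3.1(a), its value is at most $L+C\Delta+\nu$, because each term of $L_k$ beyond the $r$-th is at most $1/(\pi r)$.

For $\Xi$, the terms of (8) at levels $k<k_0$ vanish by the choice of $\Theta$. By (9) with $\rho=r$, the other levels contribute at most $C\Delta+\nu$. Hence $\operatorname{val}(\hat H,\sigma)\le L+C\Delta+\nu$.

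Together with (5) and (6), these bounds give
$$\Delta/2\le C(\Delta^{1/20}+\alpha)\Delta+\nu.$$
Choose $\alpha$ small, then $t$ large, then $r$ large. By Lemma 5.9, this makes $C(\Delta^{1/20}+\alpha)\le1/4$. The claim follows. □

### 5.6. Localization

It remains to exclude even a single element with a large displacement.

*Proof of Proposition 5.4.* Let $F=\{a\mid\delta_a>D\}$ and $\Lambda=\sum_{a\in F}\sqrt{\delta_a}$. By Lemma 5.8, it suffices to show $F=\emptyset$. Suppose otherwise. Then $h^{7/2}|F|\le\Lambda\le4\ell$.

Let $B=B_j+U$, so that $W=J_j-\bar J_j+B+G$. By Lemma 5.2(b,c),
$$\tfrac12\ge\tfrac12\big(\Phi_W(\pi_j)-\Phi_W(\sigma)\big)\ge\ell+\sum_{a<b\text{ inverted}}(B+G-\bar J_j)(a,b).\tag{10}$$
Three parts of this sum are bounded directly.

- As $|\bar J|\le\psi/4$, the matrix $-\bar J_j$ contributes at least $-\ell/4$.
- An inverted pair disjoint from $F$ has $b-a\le D$. There, $B(a,b)\ge-2/D\ge-\psi(b-a)/4$. On these pairs, $B$ contributes at least $-\ell/4$.
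- The matrix $G$ contributes at least $-h^3(|F|+1)\ge-\nu\Lambda$.

We claim that $B$ contributes at least $-\nu\Lambda$ on the pairs that meet $F$. Then (10) gives $\frac12\ge(\frac18-\nu)\Lambda$, a contradiction.

For tokens $u,u'$, let $\chi(u,u')$ be $1$, $0$ or $-1$ according as $u$ precedes, equals or follows $u'$. By skew-symmetry, the pairs that meet $F$ contribute $T_1+T_2+T_3$ to $\Phi_B(\sigma)-\Phi_B(\pi_j)$, where
$$\begin{aligned}T_1&=\sum_{a\in F,\,b\in A}B(a,b)\,[\chi(a^+,b^-)-\chi(a^-,b^-)],\\T_2&=\sum_{a\in F,\,b\notin F}B(a,b)\,[\chi(a^+,b^+)-\chi(a^+,b^-)],\\T_3&=\tfrac12\sum_{a,b\in F}B(a,b)\,[\chi(a^+,b^+)-\chi(a^+,b^-)-\chi(a^-,b^+)+\chi(a^-,b^-)].\end{aligned}$$

In $T_1$, the sum over $b$ is $\pm2B(\{a\},I)$ for an arc with $|I|\le\delta_a$. By Lemma 5.7(b) and the row bound on $U$, its modulus is at most $\nu\sqrt{\delta_a}$.

In $T_2$, only elements $b$ with $|b-p(a)|\le D$ occur. Lemma 5.7(e) gives $|T_2|\lesssim|F|$, so $|T_2|\le\nu\Lambda$.

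Grouping pairs of tokens by the node that separates them gives
$$T_3=\sum_I\sum_{a,b\in F}v_{I_0}(a)\,B(a,b)\,v_{I_1}(b).$$
Split the supports of $v_{I_0}$ and $v_{I_1}$ in $F$ by class, by sign, and by the two arcs in (∗). Let $X,Y$ be two of the resulting sets, one from each child, named so that the class $d$ of $Y$ is not larger than that of $X$. By Lemma 5.10, $\Delta\le h^{-\epsilon}$ for an absolute $\epsilon>0$.

If $d\le Nh^{-\epsilon/2}$, the second term of the minimum in Lemma 5.7(a) is at most $\nu\sqrt d$, because $d>D$. Otherwise, $|Y|\le CN^{3/2}\Delta/\sqrt d\le Ch^{-\epsilon/4}d$, and the first term is at most $\nu\sqrt d$. Also $\|U\|\le h\le\nu\sqrt d$. In both cases,
$$|B(X,Y)|\le\nu(|X|+|Y|)\sqrt d\le\nu\sum_{a\in X\cup Y}\sqrt{\delta_a}.$$
Each element occurs in $O(\log^2N)$ such pairs $X,Y$. Hence $|T_3|\le\nu\Lambda$, which proves the claim. □

## 6. Hardness

### 6.1. Embedding

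In this section, we attach a small instance to each stored order, so that the best small instance determines the optimum.

Fix an element $*\in A$ in advance. A pair $ab$ of $A\setminus\{*\}$ is *compatible* with $j$ if $(*,a,b)$ appear in this cyclic order in $\pi_j$, or if two of these three elements are near in $\pi_j$. Let $\varepsilon=h^{21}/\sqrt N$.

**Lemma 6.1.** *With probability $1-o(1)$:*

(a) *Every pair is compatible with at most $(\frac12+\frac\varepsilon2)M$ indices.*

(b) *One can find in polynomial time intervals $R_j$ of $\pi_j$ with $h$ elements, and elements $o_j\notin R_j$, such that the sets $R_j\cup\{o_j\}$ are disjoint. Moreover, two elements of $R_j\cup\{o_j\}$ are near in $\pi_i$ only if $i=j$ and both are in $R_j$.*

**Proposition 6.2.** *Assume the events of Lemmas 5.5, 5.7 and 6.1. For $j\le M$, let $w_j$ be a skew-symmetric integer $h\times h$ matrix and $y_j$ an integer, all numbers having modulus at most $h^7$. In time polynomial in $N$, one can compute integer costs on $A\setminus\{*\}$, of modulus at most $(N-1)^6$, such that every partially optimal pair is compatible with an index $j$ that maximizes*
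$$\operatorname{opt}_j=y_j+\max\Phi_{w_j}.$$

*Proof.* Place $w_j$ on $R_j$. Extend any skew-symmetric $u$ on $R_j$ to a balanced matrix $\tilde u$ supported on $R_j\cup\{o_j\}$, by setting $\tilde u(a,o_j)=-\sum_bu(a,b)$. The linear map $\Gamma(\Xi)=\Xi-\sum_j\widetilde{\Xi|_{R_j}}$ erases the entries within each $R_j$. Let
$$U=\sum_i\lambda_i\hat H_i,\qquad W=\Gamma(W_0+U)+\frac1N\sum_j\tilde w_j.$$
The number $\Phi_0=\Phi_{J_j^\circ}(\pi_j)$ does not depend on $j$. We choose $\lambda$ such that
$$\Phi_W(\pi_j)=\Phi_0+\big(y_j+\Phi_{w_j}(\pi_j)\big)/N\qquad\text{for all }j.\tag{11}$$

This is a linear system with coefficients $\Phi_{\Gamma(\hat H_i)}(\pi_j)$. By (4), applied to signed sums, $\sum_{i\ne j}|\Phi_{\hat H_i}(\pi_j)|\le\nu N$. The entries of $\hat H_i$ have modulus at most $2r/N$. So $\Gamma$ changes a row of the system by $\lesssim M^2h^2/N\le\nu N$ in total. Thus the system matrix differs from $NL$ times the identity by at most $\nu N$ in each absolute row sum.

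By Lemma 5.7(b,c), the entries of $W_0$ are $\lesssim1$, and the right-hand sides of the system are $\lesssim N+Mh^2\lesssim N$. Hence there is a unique solution, and $\max_i|\lambda_i|\lesssim1$.

It follows that $\|U\|\lesssim1$. Each row of $\hat H_i$ lies in $V_i$, so Lemma 5.5(a) gives $\sum_bU(a,b)^2\lesssim M/N$. The matrix $G=W-W_0-U$ is block diagonal with blocks $R_j\cup\{o_j\}$. The entries of each block have total modulus $\lesssim h^2$. By Lemma 6.1(b), $W$ is admissible.

Let $\sigma$ be close to $\pi_j$. An inverted pair $a<b$ not contained in $R_j$ has $G(a,b)=0$ and
$$W(a,b)\ge\frac1{2\sqrt D}-\frac Cm-\frac2D>0.$$
So inverting it lowers the value. The rotation cuts $R_j$ into at most two pieces, and no pair between the pieces is inverted. So the inversions within $R_j$ are those of some order of $R_j$. With (11), we get $\Phi_W(\sigma)\le\Phi_0+\operatorname{opt}_j/N$. Reordering $R_j$ within $\pi_j$ attains this bound.

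Let $c_{ab}$ be an integer within $1$ of $-N^5W(a,b)$. These integers satisfy the stated bound. They can be computed efficiently, since (11) is well-conditioned.

Prepend $*$ to an optimal order for $c$. As $W$ is balanced, the resulting order $\sigma$ maximizes $\Phi_W$ up to $N^{-3}$. By Proposition 5.4, it is close to some $\pi_j$. By integrality, this $j$ maximizes $\operatorname{opt}_j$. If $a<_\sigma b$, then $(*,a,b)$ either has the same cyclic order in $\pi_j$ or contains an inverted pair, which is near. So $ab$ is compatible with $j$. □

### 6.2. Elimination

*Proof of Theorem 1.2(b,c).* We use the assumed algorithm to find a maximum acyclic subgraph of a digraph on $h$ vertices. After adding isolated vertices, $h$ is a large power of two.

For (b), let $N=h^k$ with a constant integer $k\ge\max(100,21/\gamma)$. For (c), let $N=2^{\lfloor h^{1/C_0}\rfloor}$ and $C_1=22C_0$. In both cases, (2) holds, and the algorithm succeeds on $n=N-1$ elements with probability at least $\frac12+\varepsilon$. Sample $\pi_1,\dots,\pi_M$ once.

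Give each ordered pair of vertices an independent uniform weight in $\{1,\dots,10h^2\}$, and add $8h^4$ if it is an arc of the digraph. Every order of maximum weight has the maximum number of forward arcs. By the isolation lemma (Mulmuley et al., 1987), this order is unique with probability at least $9/10$. Let $w$ be the weight matrix minus its transpose.

For a prefix $\beta$ of an order, let $y(\beta)$ be the contribution to $\Phi_w$ of the pairs that meet $\beta$. Let $w(\beta)$ be $w$ with the rows and columns of $\beta$ set to zero. Then $y(\beta)+\max\Phi_{w(\beta)}$ is the best value of an order beginning with $\beta$.

We maintain a list of prefixes, starting with the empty one. In each of $h$ rounds, we extend all prefixes by one vertex in all possible ways. While the list has at least $M$ entries, we do the following.

1. Take $M$ entries $\beta_1,\dots,\beta_M$, and apply Proposition 6.2 to the $y(\beta_j)$ and $w(\beta_j)$.
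2. Run the assumed algorithm $N^2$ times on the resulting instance.
3. Delete an entry $\beta_j$ whose index is compatible with the fewest outputs.

By Lemma 6.1(a) and averaging, the deleted index is compatible with at most a fraction $\frac12+\frac\varepsilon2$ of the outputs. Suppose $\beta_i$ is a prefix of the optimal order. Then $i$ is the unique maximizer in Proposition 6.2. So each output is compatible with $i$ with probability at least $\frac12+\varepsilon$. By Hoeffding's inequality, $\beta_i$ is deleted with probability at most $e^{-N}$.

There are at most $h^2M$ deletions. So the best order in the final list is optimal with probability at least $9/10-o(1)$. The running time is polynomial in $N$. The output is an explicit order, so the error for the decision problem is one-sided.

In case (b), the NP-complete feedback arc set problem is thus in RP. In case (c), it is solved in randomized time $2^{O(\sqrt h)}$. The reduction of Karp (1972) from vertex cover only doubles the number of vertices. Under the randomized exponential time hypothesis, vertex cover has no bounded-error algorithm that is subexponential in this number (Impagliazzo et al., 2001). □

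**Corollary 6.3.** *Let $0<\gamma<\frac12$. Unless NP = RP, no polynomial-time algorithm returns, for every sufficiently large instance, a nonempty set of pairs of which a fraction at least $\frac12+n^{-1/2+\gamma}$ is partially optimal. This statement and Theorem 1.2 also hold for Kemeny rank aggregation with $n$ candidates and polynomially many voters.*

*Proof.* For the first claim, output a uniformly random pair of the set. For the second, the two rankings $(a,b,\text{rest})$ and $(\text{reversed rest},a,b)$ create a margin of $2$ on $ab$ and on no other pair (McGarvey, 1953). So polynomially many voters realize the margins $2(c_{ba}-c_{ab})$. □

## 7. Conclusion

Unless NP = RP, the best advantage that an efficient algorithm can guarantee for one freely chosen pair has exponent $-1/2$. Under the same assumption, no efficient strengthening of the conditions of Stein & Andres (2024) fixes a variable in every instance. These are worst-case statements, and they are consistent with the success of those conditions on benchmarks. We leave open whether the polylogarithmic factor in Theorem 1.2(c) can be removed, and whether the lower bound holds for unweighted tournaments.

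## A. Proofs

We use the following standard facts.

**(T1)** A sum of independent variables bounded by $b$, with total variance $v$, deviates from its mean by more than $C(\sqrt{v\tau}+b\tau)$ with probability at most $2e^{-\tau}$ (Bernstein). This remains true if independent groups of the variables are sampled without replacement, with $v$ computed as for sampling with replacement (Hoeffding, 1963, Theorem 4).

**(T2)** The average of $N$ independent variables of sub-exponential norm at most $b$ deviates from its mean by more than $\xi\le b$ with probability at most $2\exp(-N\xi^2/(Cb^2))$. The unit sphere of $\mathbb R^k$ has a net of at most $9^k$ points on which every quadratic form attains at least half of its maximum modulus (Vershynin, 2018, Sections 2.8, 4.2 and 4.4).

**(T3)** Let $\Xi_i$ be independent matrices of order at most $N$ and norm at most $b$. Each of the following bounds holds with probability at least $1-N^{-10}$ (Tropp, 2012). If the $\Xi_i$ are skew-symmetric with mean zero, then $\|\sum_i\Xi_i\|\le C(\sqrt{v\log N}+b\log N)$, where $v$ is the norm of the expectation of $\sum_i\Xi_i^\top\Xi_i$. If they are positive semidefinite, then $\|\sum_i\Xi_i\|\le C(v'+b\log N)$, where $v'$ is the norm of the expectation of the sum.

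*Proof of Lemma 3.1.* (a) Let $S(a,b)=\operatorname{sgn}(\sigma(b)-\sigma(a))$, where $\sigma(a)$ is the position of $a$. Then $\operatorname{val}(W,\sigma)=\frac1{2N}\sum_{a,b}W(a,b)S(a,b)$. As $W$ is balanced, we may subtract $2(\sigma(b)-\sigma(a))/N$ from $S(a,b)$. This leaves the circulant matrix with entries $1-2d/N$ for $0<d<N$. Its nonzero singular values are $\cot(\pi i/N)$ for $1\le i<N/2$, each twice. Apply von Neumann's trace inequality.

(b) The $r\times r$ matrix $\operatorname{sgn}(i'-i)$ has the orthogonal eigenvectors $(\zeta^i)_{i\le r}$ with $\zeta^r=-1$. Its eigenvalues have the moduli $\cot\frac{(2k-1)\pi}{2r}$ for $k\le r/2$, each twice. Expand it in this basis and let $z=\sum_i\zeta^i1_{Q_i}$. This gives the claim with the factor
$$\frac1r\sum_{k\le r/2}\cot\frac{(2k-1)\pi}{2r}\le\sum_{k\le r/2}\frac2{\pi(2k-1)}.\qquad□$$

*Proof of Lemma 5.2.* (a) Both terms of $K$ are odd and non-increasing, and the second has modulus at most $C/\sqrt N$. Moreover, $|\sqrt NH|\le2r/\sqrt N$, and $H(d)\ge0$ for $0<d<s/2$. It remains to bound $\bar J$.

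The function $H$ sums to zero over each residue class. Let $k_e$ be the sum of $K$ over the class $e$. Then $k_0=0$ and $k_1\ge\dots\ge k_{s-1}=-k_1$. By monotonicity, $k_1-k_{s-1}\le K(1)-K(N-1)\le C$. So $|\bar J|\le C/m$.

(b) The cyclic orientation of a triple in $\sigma$ is $S(a,b)+S(b,x)+S(x,a)\in\{\pm1\}$. Give each triple the weight $1/N$ times the sum of $\psi$ over its three distances in $\pi_j$. Sum, over all triples, the weight times the product of the orientations in $\sigma$ and in $\pi_j$.

Let $\pi_j(b)-\pi_j(a)=d$. In the coefficient of $S(a,b)$, the $N-1-d$ elements $x$ outside the arc from $a$ to $b$ count positively, and the $d-1$ elements inside count negatively. This coefficient is therefore $K(d)$, and the sum is $\Phi_{K_j}(\sigma)$.

Thus $\Phi_{K_j}(\pi_j)$ is the total weight, and the loss of $\sigma$ is twice the weight of the triples whose orientations differ. Such a triple $\{x,a,b\}$ is precisely an inverted pair $\{a,b\}$ after rotation to $x$.

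(c) The eigenvalues of $H_j$ have modulus $1$ at the frequencies $\pm1,\dots,\pm r$ and vanish otherwise. The identity $\sum_d(1-2d/N)\sin(2\pi kd/N)=\cot(\pi k/N)$ gives $\operatorname{val}(H_j,\pi_j)=L$. Lemma 3.1(a) gives the inequality. □

**Lemma A.1.** *Let the rows and columns of a matrix on $\mathbb Z_N$ sum to zero over each residue class modulo $s$. Transport it to $A$ by $\pi_i$. Then the norm of its expectation is at most twice the largest modulus of a diagonal entry.*

*Proof.* The expectation is invariant under color-preserving permutations and has zero row sums on each color. So its blocks between different colors vanish. Each diagonal block is a multiple of the projection onto the functions of mean zero. The factor is $m/(m-1)$ times an average of diagonal entries. □

*Proof of Lemma 5.5.* Generate $\pi_i$ by ranking independent uniform variables $u_{ia}\in[0,1)$ within each color. Regard $f_i$ as a function of the cell index, and let $f_i'(a)$ be its value at the index $\lfloor hu_{ia}\rfloor$. Let $f'=\sum_if_i'$ and $q=f'^2-\sum_if_i'^2$.

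*The independent model.* Fix the functions of the cell index. As $|f_i'|\le\sqrt h\|f_i\|$, the variables $f'(a)$ are independent, with variance $1$ and sub-Gaussian norm at most $C\sqrt h$. Moreover, $q(a)$ has second moment at most $2$. So $\max(0,|q(a)|-T)$ has mean at most $1/T$.

Apply (T2) with $\xi=1/h$ and $b=Ch$ to:

- the function $f'^2$;
- the functions $1_If'^2$, given $\pi_j$ and for $f_j=0$;
- the functions $\max(0,|q|-T)$ for $T=1,\dots,N$.

Each bound fails with probability at most $2\exp(-N/(Ch^4))$. Since $Mh=N/h^{39}$, we can take a union bound over nets of size $9^{Mh}$ and over all $j,I,T$. On the net, we get $\mathbb E[\omega|q|]\le T\,\mathbb E\omega+1/T+1/h$ for all $\omega$ and $T$. Hence $|\mathbb E[\omega q]|\le C\sqrt{\mathbb E\omega}+\nu$. For fixed $I$ or $\omega$, the deviations in (a)–(c) are quadratic forms. So (a)–(c) hold for all $f'$.

*Transfer.* By (T1), with probability $1-o(1)$, every rank divided by $m$ is within $\tau_0=C\sqrt{\log N/m}$ of its variable $u_{ia}$. Then $f_i(a)\ne f_i'(a)$ only if $u_{ia}$ is within $\tau_0$ of a multiple of $1/h$. Again by (T1), this happens for at most $4h\tau_0N$ elements per index $i$, and for at most $4h\tau_0M$ indices per element. Hence
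$$\sum_i\|f_i-f_i'\|^2\le16h^2\tau_0,\qquad\|f-f'\|^2\le4h\tau_0M\cdot16h^2\tau_0\lesssim h^{-12}.$$
So $f^2$ and $\sum_if_i^2$ differ from their primed versions by at most $\nu$ in $L^1(\mu)$. This proves (a)–(c).

(d) For $|k|\le N/h$, monotonicity and $|K|\le C\psi$ give $\sum_d|K(d)-K(d-k)|\le C\sqrt{N/h}$. Likewise, $\sum_d|H(d)-H(d-k)|\le Cr^2/h$. By the Schur test, $\|K_i-E_iK_i\|\le\nu\sqrt N$ and $\|H_i-E_iH_i\|\le\nu$. This gives the first two claims.

The cell size is a multiple of $s$, so $\bar J_iE_i=0$. Also $\|\bar J_i\|\le Cs$. Thus
$$\Xi_i=J_i^\circ-E_iJ_i^\circ E_i=J_i^\circ-\sqrt N(\hat K_i+\alpha\hat H_i)$$
has norm at most $\nu\sqrt N$. The squares in each of its columns sum to $\lesssim\sum_d\psi(d)^2\lesssim1$. By Lemma A.1, $\Xi_i$ has mean zero, and the expectation of $\Xi_i^\top\Xi_i$ has norm $\lesssim1$. By (T3), $\|\sum_i\Xi_i\|\lesssim\sqrt M+\nu\sqrt N$. □

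*Proof of Corollary 5.6.* (a) This is the adjoint form of Lemma 5.5(a).

(b) Polarizing Lemma 5.5(a) gives $\|\Pi_jE_j\|\le\nu$. The last claim is the adjoint form of Lemma 5.5(b). An arc splits at most two cells, so $\|\Pi_j1_I\|\le\nu_1:=\|\Pi_jE_j\|+\sqrt{2/h}$. If $\mu(I)\ge\nu_1$, this is at most $\sqrt{\nu_1}\|1_I\|$. Otherwise, apply the last claim to $g=1_I$.

(c) By duality, it suffices to bound $\|1_X\Xi g'\|$ for $\|g'\|=1$. First, let $f_i=\hat K_ig'$ and $\omega=E_i1_X$. We have $\sum_b|K_i(a,b)|\le C\sqrt N$ and $\sum_a\omega(a)|K_i(a,b)|\le C\sqrt{|X|}$. By Jensen's inequality and Cauchy–Schwarz,
$$\mathbb E[1_Xf_i^2]\le\mathbb E[\omega\,(K_iP_ig')^2]/N\le C\sqrt{\mu(X)}\,\|P_ig'\|^2.$$
Lemma 5.5(c) and part (a) now give (3) with $\rho=1$.

In the second case, write $\Xi g'=\sum_if_i$ with $f_i\in\operatorname{range}\hat H_i$. Each $f_i$ is the cell average of a trigonometric polynomial of degree at most $r$. Since $h$ is large compared with $r$, this polynomial has norm at most $2\|f_i\|$. Thus $f_i^2\le8r\|f_i\|^2$. Lemma 5.5(a,c) gives
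$$\|1_X\Xi g'\|^2\le C\min\{1,\,r\mu(X)+\sqrt{\mu(X)}\}+\nu\le C\sqrt{r\mu(X)}+\nu.\qquad□$$

*Proof of Lemma 5.7.* Fix $j$ and condition on $\pi_j$. Below, $i\ne j$. For $Y\subseteq A$ and $z\in\mathbb Z_N$, let
$$u_i(z)=\sum_{b\in Y}J^\circ(\pi_i(b)-z),\qquad b_Y=\max_{i,z}|u_i(z)|,\qquad v_Y=\max_e\frac1m\sum_i\sum_{z\equiv e\ (\mathrm{mod}\ s)}u_i(z)^2.$$

*Bounds on $b_Y$ and $v_Y$.* We always have $b_Y\lesssim\sqrt{|Y|}$. The sum of $|J^\circ|$ over a residue class is $\lesssim\sqrt N/s$. So (T1) shows that, with probability $1-O(N^{-2})$, all $i$, $z$ and arcs $I$ satisfy
$$\sum_{b\in I}|J^\circ(\pi_i(b)-z)|\lesssim\beta_I:=1+|I|/\sqrt N.\tag{12}$$

Let $T_{i,e}$ be the submatrix of $J_i^\circ$ with the rows of color $e$ and the columns $I$, and let $\Xi_{i,e}=T_{i,e}^\top T_{i,e}/m$. Under (12), the Schur test gives $\|\Xi_{i,e}\|\lesssim\beta_I/\sqrt N$. By Lemma A.1, applied before restricting to $I$, the expectation of $\Xi_{i,e}$ has norm $\lesssim1/m$.

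Replace $\Xi_{i,e}$ by zero if (12) fails for this $i$, and apply (T3). As $M/m=h^{-19}$, we obtain for all $Y\subseteq I$
$$b_Y\lesssim\beta_I,\qquad v_Y\lesssim|Y|\,(h^{-19}+\beta_I/\sqrt N).$$
Thus $b_Y+\sqrt{v_Y}$ is $\lesssim$ the minimum in (a).

*Simple pairs.* Call $(X,Y)$ *simple* if the sets are disjoint and either $Y$ has only one color or no color occurs in both. Condition further on the positions of $Y$. Then $B_j(X,Y)=\sum_i\sum_{a\in X}u_i(\pi_i(a))$.

For each color $e$ of $X$, the function $u_i$ sums to zero over the positions of color $e$ not occupied by $Y$. Indeed, it sums to zero over the whole class, and $J_i^\circ(Y,Y)=0$. If $X_e,Y_e$ are the parts of color $e$, then $|X_e|/(m-|Y_e|)\le(|X_e|+|Y_e|)/m$. So (T1) gives, with probability at least $1-2e^{-\tau}$,
$$|B_j(X,Y)|\le C\Big(\sqrt{(|X|+|Y|)\,v_Y\,\tau}+b_Y\tau\Big).\tag{13}$$
For arbitrary disjoint $X,Y$, halving the set of colors recursively partitions $X\times Y$ into products of simple pairs. Each element takes part in $O(\log N)$ of them.

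(a) Take $\tau=C(|X|+|Y|)\log N$ in (13), and a union bound over all simple pairs. Overlapping sets are handled by $B_j(X,Y)=B_j(X\setminus Y,Y)+B_j(X\cap Y,Y\setminus X)$.

(b) Take $Y=\{a\}$, $X=I\setminus\{a\}$ and $\tau=C\log N$. Here, $v_Y\lesssim M/m$ and $b_Y\lesssim1$.

(c) Decompose $\Phi_{B_j}(\pi_j)$ by (1) and then into simple pairs, of which there are polynomially many. With $\tau=C\log N$, each contributes $\lesssim|X|+|Y|$.

(d), (e) Let $J'(d)=J(d)$ if $d$ has cyclic distance less than $s/2$ from $0$, and $J'(d)=0$ otherwise. For fixed $a\ne b$, the variables $(J_i^\circ-J_i')(a,b)$ are independent and have modulus $\lesssim s^{-1/2}$. Their means and second moments have modulus $\lesssim1/m$. By (T1), their sum has modulus $\lesssim h^{-19/2}$. Thus, for all pairs,
$$\Big|B_j(a,b)-\sum_iJ_i'(a,b)\Big|\le1/D.$$

If $\pi_j(b)-\pi_j(a)=d\in\{1,\dots,D\}$, then $\pi_i(b)-\pi_i(a)\equiv d\pmod s$. So each $J_i'(a,b)$ is $0$ or $J(d)>0$. This proves (d).

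An arc with at most $3D$ elements has distinct colors. Given the positions of $a$, the events $J_i'(a,b')\ne0$ for $b'\in I$ are independent, each of probability at most $1/m$. As $3DM/m\le1$, (T1) bounds their number by $C\log N$. This proves (e).

With suitable constants, the total failure probability for each $j$ is $O(N^{-2})$. □

*Proof of Lemma 6.1.* (a) With probability at least $1-C/m$, the numbers $\lfloor\pi_j(\cdot)/s\rfloor$ of $*,a,b$ have pairwise cyclic distance at least $2$ in $\mathbb Z_m$. Then no two of the elements are near, and both cyclic orders are equally likely by reflection. So $ab$ is compatible with $j$ with probability at most $\frac12+C/m$. By (T1) and a union bound, the fraction of compatible indices is at most
$$\frac12+\frac Cm+C\sqrt{\frac{\log N}M}\le\frac12+\frac\varepsilon2.$$

(b) For $0\le k<\log N$, let the $k$-th *candidate* of $\pi_j$ consist of the elements at the positions $kh,\dots,kh+h-1$ and $N/2+k$. Call it *bad* if, in some $\pi_i$ with $i\ne j$, two of its elements are near or one of its elements belongs to a candidate of $\pi_i$.

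Condition on $\pi_j$, and reveal the positions of the elements of its candidates one by one. Each position has conditional probability at most $2/m$. Each element must avoid at most $3Dh$ positions in each $\pi_i$. So a candidate is bad with conditional probability at most $CMDh^2/m=Ch^{-10}$.

All $\log N$ candidates are therefore bad with probability at most $N^{-2}$. For each $j$, choose a candidate that is not bad. Its first $h$ elements form $R_j$, and its last element is $o_j$. □
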